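# Spectral Clustering with Surplus Eigenvectors: Tight List Recovery and a Parameterized Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for $K$-way spectral clustering usually require an eigengap directly after the $K$-th eigenvalue. Degree-corrected methods such as SCORE+ and ISC are designed for graphs without this gap, and they use an extra eigenvector. We determine what a gap after the $(K+s)$-th eigenvalue implies, for arbitrary graphs, cluster sizes and node-wise corrections.

(i) It does not determine the clustering. In particular, a recent condition-free bound for ISC fails as stated.

(ii) It does determine all but $O(s)$ clusters. A polynomial-time algorithm recovers all $K$ clusters of any given low-conductance partition with probability $K^{-2s}(2\min\{K,s\})^{-O(s)}$, each with relative error linear in its own conductance. The exponent $2s$ is optimal.

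(iii) When the gap is a sufficiently large multiple of the $K$-way conductance divided by $\delta$, this conductance can be approximated within $1+\delta$ in time $(2s/\delta)^{O(s)}\mathrm{poly}(N)$. Under the analogous condition, the normalized cut can be approximated within $2+2\delta$. The running time is polynomial in $K$.

## 1 Introduction

Graph clustering asks for $K$ groups of nodes with few edges between them. Spectral clustering (SC) embeds the nodes with leading eigenvectors of a normalized adjacency matrix and then rounds the embedding. Degree-corrected spectral clustering (DCSC) adds a correction to each degree before normalizing [2]. On many networks the $K$-th and $(K+1)$-th eigenvalues are close. For this reason SCORE+ [3], ISC [4] and ASCENT [1] use $K+1$ eigenvectors to find $K$ clusters.

**Related Analysis for the Clustering Quality.** Model-free recovery theorems [5–8] compare the conductance of the clusters with $1-\lambda_{K+1}$. They therefore say nothing about the graphs for which the extra eigenvector was introduced. Li et al. [1] recently stated a bound for ISC in terms of $1-\lambda_{K+2}$, with no condition on the graph. Their statement raises the general problem of what follows from a gap

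$$\gamma:=1-\lambda_{K+s+1}.$$

We call $s$ the *surplus*. The approximation schemes known to us that exploit such a late gap take time exponential in all of $K+s$. Table 1 compares the results.

*Table 1. Model-free guarantees. Here $\rho_K$ is the $K$-way conductance, and $\phi(S_r)$ is the conductance of cluster $S_r$.*

| Work | Setting | Guarantee | Time |
|---|---|---|---|
| [5–7] | $s=0$ | recovery, if clusters are balanced or $\gamma/\rho_K$ grows with $K$ | polynomial |
| Sinop [8] | $s=0$ | relative error $O(\sqrt{\rho_K/\gamma})$ per cluster | polynomial |
| Sun et al. [9] | $\rho_{K+1}/\rho_K=\Omega(\alpha/\delta)$ | $(1+\delta)\rho_K$, given an $\alpha$-approximation | polynomial |
| [10–13] | any $s$, two-way cuts | constant factor | $2^{O(s)}\mathrm{poly}(N)$ |
| Guruswami–Sinop [14] | any $s$, $K$-way section | factor $(1+\delta)/\min\{1,\gamma\}$ | $N^{O(K(K+s)/\delta^2)}$ |
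| **Theorem 4.8** | any $K,s$ | list recovery with relative error $O(\phi(S_r)/\gamma)$ | $(2K)^{O(s)}\mathrm{poly}(N)$ |
| **Corollary 5.3** | any $K,s$ | $(1+\delta)\rho_K$, if $\gamma=\Omega(\rho_K/\delta)$ | $(2s/\delta)^{O(s)}\mathrm{poly}(N)$ |

**Present Analysis & Extension.** We answer three questions.

- **Q1**: Does a late gap determine the clustering?
- **Q2**: How much ambiguity does each surplus eigenvector create?
- **Q3**: Can the clustering objective be optimized in time exponential only in the surplus?

The answer to Q1 is no. There are graphs with a unique optimal partition on which ISC mis-clusters about $2/7$ of the nodes, although the bound of [1] is $O(1)$ (Proposition 4.1).

For Q2, a surplus eigenvector unsettles $O(1)$ clusters. For fixed $s$, the worst-case number of essentially different clusterings has order $K^{2s}$ (Proposition 4.2, Lemma 4.6 and Theorem 4.8). The bound sought in [1] is attained, up to a constant and on every graph, by one of $O(K^2)$ efficiently sampled candidates (Corollary 4.9).

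The answer to Q3 is yes (Theorem 5.2). Optimization avoids the factor $K^{2s}$ that recovery must pay.

Section 2 reviews related work, and Section 3 fixes notation. Section 4 treats recovery, Section 5 treats optimization, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Analyses Using Higher Eigenvalues

Higher-order Cheeger inequalities [15], now known with the sharp dependence on $K$ [17], need no gap but lose a square root. Kwok et al. [16] use a later eigenvalue to remove the square root. Their multiway bound loses a polynomial in $K+s$ and a factor $\gamma^{-1/2}$.

Subspace enumeration [10, 11] followed by flow improvement [12] handles a single cut. The Lasserre-based algorithms [13, 14] label a set of seeds whose size grows with the number of small Laplacian eigenvalues. To our knowledge, no earlier result gives recovery or a constant-factor approximation in time polynomial in $K$ when only $\gamma/\rho_K$ is a large constant, even for $s=1$.

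### 2.2 Techniques

Peeling off clusters and recomputing the embedding follows Sinop [8]. Oveis Gharan and Trevisan [18] relate eigenvalues to partitions into induced expanders. We use minimum cuts to repair sets as in [12, 19], and we use the isolating cuts of [20]. Guessing seed labels follows [13, 14], and the seeds come from the sampler of Chen and Price [21].

Our merging procedure is a random contraction in the spirit of Karger and Stein [24], guided by a Lovász–Cherkassky multiflow [22, 23]. The corrected conductance below is close to the CoreCut objective of Zhang and Rohe [25].

## 3 Problem Statements & Preliminaries

Let $G=(V,E)$ be a loopless graph with $N$ nodes, symmetric nonnegative weights $\mathbf A_{ij}$ and degrees $d_i$. Fix arbitrary corrections $\tau_i\ge0$ with $\mu_i:=d_i+\tau_i>0$. This covers vanilla SC, constant corrections and the node-wise corrections of ASCENT.

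Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mathbf L_\tau:=\mathbf D_\tau^{-1/2}\mathbf A\mathbf D_\tau^{-1/2}$, where $\mathbf D_\tau:=\mathrm{diag}(\mu_i)$. Given $K\ge1$ and $s\ge0$, we put

$$m:=K+s,\qquad \gamma:=1-\lambda_{m+1},\qquad \kappa:=\gamma/2,$$

and assume $m<N$ and $\gamma>0$. Eigen-decomposition is counted as an exact polynomial-time operation. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

Add a *ground* node $o\notin V$, joined to each node $i$ with weight $\tau_i$. Write $w(X,Y)$ for the total weight between disjoint sets.

**Definition 3.1 (Corrected Conductance).** For $S\subseteq V$, let $\mu(S):=\sum_{i\in S}\mu_i$, and let $b(S):=w(S,(V\cup\{o\})\setminus S)$. For nonempty $S$, let $\phi(S):=b(S)/\mu(S)$.

The *$K$-way conductance* $\rho_K$ is the minimum of $\max_r\phi(S_r)$ over $K$ disjoint nonempty sets. The *average conductance* $\bar\phi_K$ is the minimum of $\frac1K\sum_r\phi(S_r)$ over $K$-way partitions.

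For $\tau=0$ these are the usual notions, and $K\bar\phi_K$ is the normalized cut. The numbers $1-\lambda_i$ are the eigenvalues of the form

$$\mathcal E(x):=\sum_{\{i,j\}\in E}\mathbf A_{ij}(x_i-x_j)^2+\sum_i\tau_ix_i^2$$

relative to $\|x\|_\mu^2:=\sum_i\mu_ix_i^2$. Moreover, $b(S)=\mathcal E(\mathbf 1_S)$.

As a cut function, $b$ satisfies

$$b(S\cap T)+b(S\cup T)\le b(S)+b(T),\qquad b(S\setminus T)+b(T\setminus S)\le b(S)+b(T).\tag{1}$$

Hence each of $b(S\cup T)$, $b(S\setminus T)$ and $b(S\triangle T)$ is at most $b(S)+b(T)$. For $Z\subseteq B\subseteq V$,

$$b(Z)-2w(Z,B\setminus Z)=b(B)-b(B\setminus Z).\tag{2}$$

Suppose that $Z$ is $B\cap S$ or $B\setminus S$. Replacing $S$ by $S\triangle Z$ affects only edges leaving $Z$, and it uncuts those that end in $B\setminus Z$. So

$$b(S\triangle Z)\le b(S)+b(B)-b(B\setminus Z).\tag{3}$$

**Definition 3.2 (Isolating Sets, [20]).** Fix disjoint nonempty node sets, called *terminals*. A node set is *admissible* for a collection $Y$ of terminals if it contains those in $Y$ and avoids $o$ and the other terminals. Let $f(Y)$ be the minimum cut value of an admissible set, and let $I(Y)$ be the smallest minimizer. A *grouping* is a partition of the collection of terminals into *groups*.

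By (1), $I(Y)$ is well defined, and it is found with one minimum cut. If $Y\cap Y'=\emptyset$, then $I(Y)\setminus I(Y')$ and $I(Y')\setminus I(Y)$ are admissible for $Y$ and $Y'$. So (1) and minimality give $I(Y)\cap I(Y')=\emptyset$. The same argument with intersection and union gives $I(Y)\subseteq I(Y')$ when $Y\subseteq Y'$.

We use two published results.

**Fact 3.3 (Chen–Price [21, Theorem 1.1], with $\varepsilon=1/2$).** Given $\mathbf X\in\mathbb R^{n\times\ell}$, an efficient randomized algorithm that sees only $\mathbf X$ selects $O(\ell)$ weighted rows. For every $y\in\mathbb R^n$, the weighted least-squares solution $\hat z$ on these rows satisfies $\mathbb E\|\mathbf X\hat z-y\|^2\le\frac32\min_z\|\mathbf Xz-y\|^2$.

**Fact 3.4 (Lovász [22], Cherkassky [23]).** Every undirected capacitated graph with terminal nodes has a feasible fractional flow on paths between distinct terminals with the following property. For each terminal, the total flow on paths ending there equals the minimum cut separating it from the other terminals. Linear programming finds such a flow.

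## 4 Proposed Analysis: Recovery under a Late Eigengap

### 4.1 What a Late Gap Does Not Give

For a constant correction $\tau$, Theorem 4.5 of [1] bounds the number of nodes mis-clustered by ISC by

$$160(1+\alpha)(1+\lambda_1)^2\,\tilde\mu K\Psi_{\rm ISC},\qquad 
\Psi_{\rm ISC}:=\frac{1-\frac{d_{\min}}{d_{\max}+\tau}(1-\bar\phi^{\,0}_K)}{1-\lambda_{K+2}}.\tag{4}$$

Here $\alpha$ is the approximation ratio of $K$Means, and $\bar\phi_K^{\,0}$ is the uncorrected average conductance. The quantity $\tilde\mu$ is the largest uncorrected volume of an optimal cluster divided by $d_{\min}$. The next two propositions answer **Q1**.

**Proposition 4.1.** *Fix $\tau\ge0$ and $K=2$. There are graphs with $N\to\infty$ and a unique optimal partition for which (4) is $O(1)$, while ISC with exact $K$Means mis-clusters $(2/7-o(1))N$ nodes.*

Appendix A gives the proof. The argument in [1] uses the identity $\|\mathbf{FO}-\mathbf G\|_F=\|\mathbf F-\mathbf{GO}^T\|_F$, which fails because $\mathbf O$ has size $(K+1)\times K$. A different rounding cannot remove the ambiguity either.

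**Proposition 4.2.** *For $s\ge1$ and $\tau=0$, there is a graph with $\gamma\ge1$ that has at least $\max\{K^s,(K/2s)^{2s}\}$ different $K$-way partitions with $b(S_r)=0$ for all $r$.*

*Proof.* Take $K+s$ disjoint cliques and divide them into $K$ groups. Keeping the first $K$ cliques apart leaves $K^s$ choices. If $s\le K$, choosing $2s$ cliques and pairing them gives at least $\binom{K+s}{2s}\ge(K/2s)^{2s}$ choices. ∎

### 4.2 Cores and the Remainder

For $X\subseteq V$, the *rank* $\mathrm{rk}(X)$ is the number of eigenvalues below $\kappa$ of $\mathcal E$ restricted to vectors supported on $X$. If $\mathrm{rk}(X)=0$, then $b(Z)\ge\kappa\mu(Z)$ for all $Z\subseteq X$. The next lemma uses the argument behind the easy direction of [15].

**Lemma 4.3.** *If the sets $X_j$ are disjoint, then $\sum_j\mathrm{rk}(X_j)\le m$.*

*Proof.* Let $x=\sum_jx_j\neq0$, where $x_j$ lies in the span of the eigenvectors counted by $\mathrm{rk}(X_j)$. An edge meets at most two of the supports. So $\mathcal E(x)\le2\sum_j\mathcal E(x_j)<\gamma\|x\|_\mu^2$. By Courant–Fischer, a subspace with this property has dimension at most $m$. ∎

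**Definition 4.4 (Cores and Targets).** Let $0<\beta\le\kappa/40$. A *core* is a nonempty set $B$ such that

- (a) $\phi(B)\le\beta$;
- (b) $b(B)-b(B\setminus Z)\le\beta\mu(Z)$ for all $Z\subseteq B$;
- (c) $w(Z,B\setminus Z)\ge\kappa\mu(Z)/4$ for all $Z\subseteq B$ with $\mu(Z)\le\mu(B)/2$.

A *target* is a family of $K$ disjoint nonempty sets $S_1,\dots,S_K$ with $\phi(S_r)\le\beta/4$.

A core is an induced expander, so a cluster can barely cut through it. Algorithm 1 removes cores until almost no rank is left.

> **Algorithm 1: Core extraction** (parameter $\beta$)
>
> Set $R\leftarrow V$ and repeat the following steps.
> 1. Let $\ell=\mathrm{rk}(R)$, and stop if $\ell=0$. Let $F:R\to\mathbb R^\ell$ list $\mu$-orthonormal eigenvectors for these $\ell$ eigenvalues.
> 2. For each $v\in R$, maximize over $X\subseteq R$ the function
> $$J_v(X):=\|F(v)\|^2\Big(\mu(X)-\frac{b(X)}\beta\Big)-9\sum_{i\in X}\mu_i\|F(i)-F(v)\|^2 .$$
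> 3. Stop if no maximum is positive. Otherwise take $v,X$ with $J_v(X)>0$. Record a nonempty $B\subseteq X$ of minimum conductance, and set $R\leftarrow R\setminus B$.

Step 2 needs one minimum cut for each $v$, and Step 3 is a parametric minimum cut [19]. Let $B_1,\dots,B_M$ be the recorded sets, let $R$ be the final remainder, and put $u:=m-M$.

Given a target, cluster $r$ *owns* $B_a$ if $\mu(S_r\cap B_a)>\mu(B_a)/2$. Let $X_r$ be the set of indices that $r$ owns. The *aligned clusters*

$$Q_r:=(S_r\cap R)\cup\bigcup_{a\in X_r}B_a$$

are pairwise disjoint.

**Theorem 4.5.** *The sets $B_a$ are cores, and $\mathrm{rk}(R)\le u$. Every target satisfies*

$$\mu(S_r\triangle Q_r)\le\frac{4b(S_r)}\kappa,\qquad b(Q_r)\le\Big(1+\frac{4\beta}\kappa\Big)b(S_r),\qquad\phi(Q_r)\le\frac\beta3.\tag{5}$$

*If a target exists, then $u\le101s$.*

Each core uses up one unit of rank. So the remainder has at most $s$ more dimensions than there are clusters inside it. If many clusters remain, one of them is concentrated in the embedding and Step 2 finds a positive value. Appendix B gives the proof.

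From now on the cores are the terminals of Definition 3.2, so $f(X_r)\le b(Q_r)$. Call a collection $Y$ of cores *plain* if $\mathrm{rk}(I(Y)\cap R)=0$. Call core $a$ plain if $\{a\}$ is plain. Each core has rank at least one. Thus, by Lemma 4.3, **every grouping has at most $u$ groups that are not plain.**

Call cluster $r$ *regular* if $X_r=\{a\}$ for a plain core $a$ and $\mathrm{rk}(Q_r\cap R)=0$.

**Lemma 4.6.** *Fix a target.*

*(i) If $r$ is regular and $X_r=\{a\}$, then $b(I(\{a\}))\le b(Q_r)$ and $\mu(I(\{a\})\triangle Q_r)\le2b(Q_r)/\kappa$. Consequently $\mu(I(\{a\})\triangle S_r)\le13\,b(S_r)/\gamma$.*

*(ii) At most $2s$ plain cores, and at most $103s$ cores in all, are not owned by a regular cluster. At most $203s$ clusters are irregular.*

Appendix C gives the proof. Thus a single family of at most $K+s$ disjoint sets, computed deterministically in polynomial time, recovers all but $O(s)$ clusters of *every* target.

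### 4.3 Main Recovery Result

Number the irregular clusters $1,\dots,t$. A grouping is *economical* if, for each $r\le t$, the set $X_r$ is a union of groups and

$$\sum_{\text{groups }Y\subseteq X_r}f(Y)\le2b(Q_r).$$

For such a grouping, define

$$H:=V\setminus\bigcup_{\text{plain groups }Y}I(Y),\qquad H_r:=Q_r\cap H,\qquad\tilde Q_r:=H_r\cup\bigcup_{\text{plain groups }Y\subseteq X_r}I(Y).$$

**Lemma 4.7 (Decoding).** *Let $t\ge1$, and let the grouping be economical.*

*(i) For $r\le t$, we have $b(\tilde Q_r)\le b(Q_r)$ and $\mu(\tilde Q_r\triangle Q_r)\le2b(Q_r)/\kappa$.*

*(ii) Given the grouping and $t$, a randomized polynomial-time procedure returns disjoint sets $T_1,\dots,T_t\subseteq H$. With probability $(2t)^{-O(t+u)}$, they satisfy $\mu(T_r\triangle H_r)\le648\,b(Q_r)/\kappa$ for all $r\le t$.*

Up to known isolating sets, each $H_r$ lies in $R$, which has rank $O(s)$. A guess of $O(s)$ positive labels then determines all the $H_r$ approximately. Appendix D gives the proof.

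> **Algorithm 2: Recovery**
>
> 1. Run Algorithm 1 with $\beta=\kappa/40$.
> 2. Choose a uniformly random set of at most $2s$ cores. Call these cores and all non-plain cores *special*. Output $I(\{a\})$ for every other core $a$.
> 3. Let $t$ be $K$ minus the number of sets output. Stop if $t=0$, and fail if $t<0$.
> 4. Label the special cores uniformly from $\{0,\dots,t\}$. For $r\ge1$, let $X_r$ consist of those labeled $r$. Take the nonempty $X_r$ as groups, and make every other core a singleton group.
> 5. Compute $T_1,\dots,T_t$ by Lemma 4.7. Output $T_r\cup I(X_r)$ if $X_r$ is a plain group, and $T_r$ otherwise.

**Theorem 4.8 (Main Recovery Result).** *Let $S_1,\dots,S_K$ be any disjoint nonempty sets with $\phi(S_r)\le\gamma/320$. Algorithm 2 runs in time $\mathrm{poly}(N)$. With probability at least*

$$p:=K^{-2s}\,(2\min\{K,s\})^{-O(s)}\qquad(p=1\text{ if }s=0),$$

*it outputs disjoint sets that can be numbered $C_1,\dots,C_K$ so that*

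$$\frac{\mu(C_r\triangle S_r)}{\mu(S_r)}\le1500\,\frac{\phi(S_r)}{1-\lambda_{K+s+1}}\qquad\text{for every }r.\tag{6}$$

Appendix E gives the proof. A list of $O(1/p)$ runs contains a match for any fixed target with probability $0.99$. By a union bound, $O(N\log(K+1)/p)$ runs match all targets at once.

This answers **Q2**. In Proposition 4.2, (6) forces exact recovery, so no algorithm achieves $p>\min\{K^{-s},(2s/K)^{2s}\}$. The best possible success probability is therefore $K^{-\Theta(s)}$ for all $K\ge2$. For each fixed $s$, it has order exactly $K^{-2s}$.

The hypothesis on the clusters disappears if the errors are averaged.

**Corollary 4.9 (Condition-Free Form).** *Let $s\ge1$, let $(S_1,\dots,S_K)$ be any partition, and put $\Psi:=\frac1{K\gamma}\sum_r\phi(S_r)$. A polynomial-time algorithm divides $V$ into $K$ classes, possibly empty. With probability $(2K)^{-O(s)}$, they can be numbered $C_1,\dots,C_K$ so that*

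$$\frac1K\sum_r\frac{\mu(S_r\setminus C_r)}{\mu(S_r)}=O(\Psi).$$

*For $s=1$ the probability is $\Omega(K^{-2})$. If in addition $\tau$ is constant and the partition attains $\bar\phi_K^{\,0}$, then on this event $O(\tilde\mu K\Psi_{\rm ISC})$ nodes are mis-clustered.*

The proof is also in Appendix E. Unlike $\Psi_{\rm ISC}$, the quantity $\Psi$ does not involve $d_{\max}/d_{\min}$.

## 5 Extension: An Approximation Scheme

### 5.1 The Presented Algorithm

The factor $K^{2s}$ comes from guessing which cores belong together. For optimization, cores need to be joined only when joining them lowers the cut substantially. In that case a multiflow must route much of their traffic to one another, so following the flow finds the right partners.

**Lemma 5.1 (Merging).** *Consider a graph with a ground node and terminals, an integer $h\ge1$, and $\varepsilon\in(0,1]$. A randomized algorithm, polynomial in the graph size and $h$, outputs a grouping with the following property. Let $X_1,\dots,X_t$ be any disjoint collections of terminals with $\sum_r|X_r|\le h$. With probability $(\varepsilon/2h)^{O(h)}$, every $X_r$ is a union of groups and*

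$$\sum_{\text{groups }Y\subseteq X_r}f(Y)\le(1+\varepsilon)f(X_r).$$

The probability does not depend on the number of terminals. Appendix F gives the proof.

> **Algorithm 3: Optimization** (accuracy $\delta\in(0,1]$)
>
> 1. Run Algorithm 1 with $\beta=\delta\kappa/4000$. If $s=0$, output the sets $I(\{a\})$ and stop.
> 2. Group the cores by Lemma 5.1 with $h=103s$ and $\varepsilon=1$. Then split each non-plain group into singletons, independently with probability $1/2$.
> 3. Choose $t\in\{0,\dots,203s\}$ uniformly. If $t\ge1$, compute $T_1,\dots,T_t$ by Lemma 4.7.
> 4. Build a graph $\Gamma$ from $G$ and its ground node. Contract $I(Y)$ to a terminal for each plain group $Y$. For each $r\le t$, add a terminal $z_r$ joined to every $i\in T_r$ with weight $\beta\mu_i$.
> 5. Group the terminals of $\Gamma$ by Lemma 5.1 with $h=306s$ and $\varepsilon=\delta/4$.
> 6. For each resulting group, output the nodes of $V$ in its isolating set in $\Gamma$. Also output $I(\{a\})$ for each core $a$ in a plain group of Step 2.

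The output is laminar, meaning that any two members are nested or disjoint. Indeed, the sets of each kind are pairwise disjoint, and each set of the second kind lies inside a contracted terminal.

### 5.2 Extended Theoretical Analysis

**Theorem 5.2 (Main Approximation Result).** *Let $S_1,\dots,S_K$ be any disjoint nonempty sets with $\phi(S_r)\le\delta\gamma/32000$. Algorithm 3 runs in time $\mathrm{poly}(N)$. With probability $(\delta/2s)^{O(s)}$, and always if $s=0$, its output contains disjoint nonempty sets $C_1,\dots,C_K$ with*

$$\phi(C_r)\le(1+\delta)\,\phi(S_r)\qquad\text{for every }r.$$

Appendix G gives the proof.

### 5.3 Complexity Analysis

The following consequence answers **Q3**.

**Corollary 5.3.** *In time $(2s/\delta)^{O(s)}\mathrm{poly}(N)$, which is polynomial for $s=0$, the following can be found with probability $0.99$.*

*(i) If $\rho_K\le\delta\gamma/32000$, one can find $K$ disjoint nonempty sets of conductance at most $(1+\delta)\rho_K$.*

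*(ii) Suppose that $\tau=0$ and that some $\bar\phi_K$-optimal partition has all conductances at most $\delta\gamma/32000$. Then one can find a $K$-way partition of average conductance at most $(2+2\delta)\bar\phi_K$.*

*Proof.* Repeat Algorithm 3. In each laminar family, dynamic programming over the inclusion forest finds $K$ disjoint nonempty members with the least maximum or total conductance, if such members exist. Keeping the best result proves (i).

For (ii), we obtain disjoint sets with $\sum_r\phi(C_r)\le(1+\delta)K\bar\phi_K$. Say $C_K$ has the largest volume, and add all uncovered nodes to it. Its new boundary is at most $\sum_{r<K}b(C_r)$. Its new conductance is therefore at most $\sum_{r<K}\phi(C_r)$. ∎

**Remark 5.4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor in (ii) cannot be replaced by $1+\delta$ for all $\delta>0$, even for $K=3$ and $s=0$.*

*Proof.* Three-terminal cut is APX-hard on connected unweighted graphs [20]. Given an $n$-node instance, attach a pendant node to each terminal by an edge of weight $W=n^{10}$. Vectors vanishing at the terminals have Rayleigh quotient at least $n^{-3}$, so $\gamma\ge n^{-3}$.

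A partition that keeps the three heavy pairs intact and apart has $\sum_r\phi(S_r)=(1-o(1))\,\mathrm{cut}/W$. Any other partition cuts a heavy edge or has a part without a heavy pair, so it has $\sum_r\phi(S_r)\ge n^{-2}$. For large $n$, the hypothesis of (ii) therefore holds, and approximation ratios are preserved up to $1+o(1)$. ∎

## 6 Conclusion

An eigengap that comes $s$ places late fixes all but $O(s)$ clusters. For fixed $s$, the remaining ambiguity has worst-case order $K^{2s}$ and can be sampled efficiently. Near-optimal clusters can be found at a cost exponential only in the surplus. The following questions remain.

**Dependence on the Surplus.** We do not know whether the factor $s^{O(s)}$ in Corollary 5.3 can be reduced to $2^{O(s)}$ for fixed $\delta$. We also do not know the best constant in part (ii).

**Practical Corrections and Constants.** The constants are not optimized, and the algorithms have not been tested empirically. Since $b(S)$ includes $\sum_{i\in S}\tau_i$, the bounds are informative only when the average correction in a cluster is small compared with its average degree.

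## Appendix A. Proof of Proposition 4.1

Let $V_1$ span the complete tripartite graph $K_{n,n,n}$. Let $V_2$ and $V_3$ be cliques on $2n+1$ nodes each. Add one edge between $V_1$ and $V_2$. All degrees are $2n$ or $2n+1$. The graph has two components, so $(V_1\cup V_2,V_3)$ is the unique optimal partition and $\bar\phi_2^{\,0}=0$.

Without the added edge, $\mathbf L_\tau$ has the eigenvalue $2n/(2n+\tau)$ on the span of the three indicators. Its other eigenvalues lie in $[-1/2,0]$. The edge changes $\mathbf L_\tau$ by $O(1/n)$ in operator norm. Hence $\lambda_4\le O(1/n)$ and $\Psi_{\rm ISC}=O(1/n)$. Since $\tilde\mu=O(n)$, the bound (4) is $O(1)$.

ISC applies $K$Means to the normalized rows of $[\lambda_1\mathbf u_1,\lambda_2\mathbf u_2,\lambda_3\mathbf u_3]$, where $\mathbf u_j$ are the unit eigenvectors. By the Davis–Kahan theorem, after an orthogonal change of coordinates this matrix is within $O(1/n)$, in Frobenius norm, of the matrix of unit indicators of $V_1,V_2,V_3$. The rows of the latter have norm $\Theta(n^{-1/2})$. So every normalized row in $V_j$ is within $O(n^{-1/2})$ of the $j$-th basis vector.

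Uniformly over partitions, the normalized $2$-means cost therefore converges to the cost for masses $3,2,2$ at three orthonormal points. This holds with or without degree weights. Merging masses $x$ and $y$ costs $2xy/(x+y)$, which is $2$ for the two cliques and $12/5$ for either other pair. Merging all three costs more.

The limiting cost is concave in the fractions assigned to the first class. Its set of minimizers is thus a union of faces of $[0,1]^3$, and so consists of the two opposite vertices that merge the cliques. Hence ISC returns $(V_1,V_2\cup V_3)$ up to $o(n)$ nodes. It mis-clusters $(2-o(1))n$ of the $7n+2$ nodes. ∎

## Appendix B. Proof of Theorem 4.5

**The recorded sets are cores.** Suppose $J_v(X)>0$. Then $F(v)\ne0$ and $\phi(X)<\beta$. With $\zeta:=\big(\sum_{i\in X}\mu_i\|F(i)-F(v)\|^2\big)^{1/2}$, we also have $3\zeta<\sqrt{\mu(X)}\,\|F(v)\|$.

For $y:=F(v)/\|F(v)\|$, orthonormality gives $\sum_{i\in R}\mu_i\langle F(i),y\rangle^2=1$. By the triangle inequality, $\sqrt{\mu(X)}\,\|F(v)\|\le1+\zeta$. Hence $\zeta<1/2$.

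Let $x$ be supported on $X$ with $\sum_i\mu_ix_i=0$. Its projection onto the $\ell$ eigenvectors has norm

$$\Big\|\sum_i\mu_ix_i\big(F(i)-F(v)\big)\Big\|\le\zeta\|x\|_\mu .$$

The other eigenvalues on $R$ are at least $\kappa$, so

$$\mathcal E(x)\ge\tfrac34\kappa\|x\|_\mu^2.\tag{7}$$

The recorded set has $\phi(B)\le\phi(X)<\beta$. By minimality, $b(B\setminus Z)\ge\phi(B)\mu(B\setminus Z)$ for all $Z\subseteq B$. This gives (a) and (b).

For (c), put $\theta:=\mu(Z)/\mu(B)\le1/2$, $q:=1-\theta$ and $w:=w(Z,B\setminus Z)$. By (2) and (b), the weight from $Z$ to the outside of $B$, including $o$, is $b(Z)-w\le w+\beta\mu(Z)$. Apply (7) to $x=\mathbf 1_Z-\theta\mathbf 1_B$, which has $\|x\|_\mu^2=q\mu(Z)$:

$$\tfrac34\kappa q\,\mu(Z)\le w+q^2\big(w+\beta\mu(Z)\big)+\theta^2\beta\mu(B)\le(1+q^2)w+\beta\mu(Z).$$

Since $q/(1+q^2)\ge2/5$ on $[1/2,1]$, we get $w\ge(0.3\kappa-\beta)\mu(Z)\ge\kappa\mu(Z)/4$.

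Each core has rank at least one, so Lemma 4.3 gives $\mathrm{rk}(R)\le m-M=u$.

**Alignment.** We pass from $S_r$ to $Q_r$ by flipping, in each core $B_a$, the set $Z_a=B_a\setminus S_r$ if $a\in X_r$, and $Z_a=B_a\cap S_r$ otherwise. In both cases $\mu(Z_a)\le\mu(B_a)/2$. By (c),

$$\sum_a\mu(Z_a)\le\frac4\kappa\sum_aw(B_a\cap S_r,B_a\setminus S_r)\le\frac{4b(S_r)}\kappa.$$

By (3) and (b), the flips increase the boundary by at most $\beta\sum_a\mu(Z_a)$. This proves the first two bounds in (5). They imply

$$\phi(Q_r)\le\frac{1+4\beta/\kappa}{1-\beta/\kappa}\,\phi(S_r)\le\frac\beta3.\tag{8}$$

**The remainder.** Let $z$ be the number of clusters that own no core. Then $z\ge K-M$, so $u\le z+s$. Suppose for a contradiction that $z>100s$.

These $z$ aligned clusters lie in $R$ and have conductance at most $\kappa/120$. So $1\le\ell:=\mathrm{rk}(R)\le z+s$. Let $F$ be the final embedding.

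Let $Q$ be one of these clusters, with centroid $c_Q:=\sum_{i\in Q}\mu_iF(i)/\mu(Q)$. The number $\mu(Q)\|c_Q\|^2$ is the squared norm of the projection of $\mathbf 1_Q/\sqrt{\mu(Q)}$ onto the $\ell$ eigenvectors. It is therefore at least $1-\phi(Q)/\kappa\ge119/120$. Summing over the $z$ clusters gives

$$\sum_Q\sum_{i\in Q}\mu_i\|F(i)-c_Q\|^2\le\ell-\frac{119}{120}z\le s+\frac z{120}<\frac z{50}.$$

Choose $Q$ whose inner sum is below $1/50$, and choose $v\in Q$ with $F(v)$ closest to $c_Q$. Then $\mu(Q)\|F(v)-c_Q\|^2<1/50$. Hence

$$\sum_{i\in Q}\mu_i\|F(i)-F(v)\|^2<\frac1{25},\qquad\mu(Q)\|F(v)\|^2\ge\Big(\sqrt{\tfrac{119}{120}}-\sqrt{\tfrac1{50}}\Big)^2>0.7 .$$

So $J_v(Q)>0.7\cdot\frac23-\frac9{25}>0$, and the algorithm would not have stopped. Thus $z\le100s$ and $u\le101s$. ∎

## Appendix C. Proof of Lemma 4.6

(i) Write $I=I(\{a\})$. The set $Q_r$ is admissible for $\{a\}$, so $b(I)\le b(Q_r)$. We have $Q_r\setminus I\subseteq Q_r\cap R$ and $I\setminus Q_r\subseteq I\cap R$, and both containing sets have rank zero. By (1),

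$$\kappa\mu(Q_r\triangle I)\le b(Q_r\setminus I)+b(I\setminus Q_r)\le2b(Q_r).$$

With (5), this gives $\mu(I\triangle S_r)\le6.2\,b(S_r)/\kappa\le13\,b(S_r)/\gamma$.

(ii) Let $n_0$ be the number of cores without an owner. For $r\geq1$, put

$$n_r:=|X_r|+\min\{1,\mathrm{rk}(Q_r\cap R)\}.$$

If $X_r=\emptyset$, then $Q_r\subseteq R$ has conductance below $\kappa$. So $n_r\ge1$ for every $r\geq 1$. Lemma 4.3, applied to the cores and the sets $Q_r\cap R$, gives $n_0+\sum_{r\ge1}n_r\le m$. Equivalently,

$$n_0+\sum_{r=1}^K(n_r-1)\le s.$$

A plain core that is not owned by a regular cluster either has no owner or has an owner with $n_r\ge2$. Such an owner satisfies $|X_r|\le2(n_r-1)$. So there are at most $2s$ of these cores.

Adding at most $u$ non-plain cores gives $2s+u\le103s$. Every other core belongs to its own regular cluster. The number of irregular clusters is thus at most $K-M+2s+u=s+2u\le203s$. ∎

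## Appendix D. Proof of Lemma 4.7

**Part (i).** We pass from $Q_r$ to $\tilde Q_r$ by flipping one set $Z_Y$ for each plain group $Y$. It is $I(Y)\setminus Q_r$ if $Y\subseteq X_r$, and $I(Y)\cap Q_r$ otherwise. Since $X_r$ is a union of groups, $Z_Y\subseteq I(Y)\cap R$.

Hence $I(Y)\setminus Z_Y$ is admissible for $Y$, and $b(I(Y)\setminus Z_Y)\ge b(I(Y))$. By (3), the flip does not increase the boundary. By plainness and (2),

$$\kappa\mu(Z_Y)\le b(Z_Y)\le2w(Z_Y,I(Y)\setminus Z_Y).$$

The edges counted on the right are cut by $Q_r$, and different groups count different edges. Summing over $Y$ proves (i).

**Part (ii), Step 1: reduction to the remainder.** For each non-plain group, guess which of $X_1,\dots,X_t$ contains it, if any. All guesses are correct with probability at least $(t+1)^{-u}$.

Let $U_r$ be the union of $I(Y)$ over the non-plain groups $Y\subseteq X_r$, and put $D_r:=H_r\triangle U_r$. The sets $H_r$ and $U_r$ contain the same cores and avoid all others, so $D_r\subseteq R$. By (1), part (i) and the economical property,

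$$b(D_r)\le b(\tilde Q_r)+\sum_{\text{groups }Y\subseteq X_r}f(Y)\le3b(Q_r).$$

The sets $H_r$ are disjoint, and so are the sets $U_r$. Each node therefore lies in at most two of the $D_r$.

**Step 2: guessing labels.** Let $F$ be the embedding of $R$, of dimension $\ell\le u$. The squared $\mu$-distance from $\mathbf 1_{D_r}$ to the span of the $\ell$ eigenvectors is at most $b(D_r)/\kappa$.

Apply Fact 3.3 to the matrix with rows $\sqrt{\mu_i}F(i)$, independently for each $r$. This gives identically distributed samples $\Sigma_r\subseteq R$ of size at most $\sigma=O(\ell)$. The set $\Sigma_r\cap D_r$ determines a least-squares fit $y_r\in\mathbb R^R$ with

$$\mathbb E\|y_r-\mathbf 1_{D_r}\|_\mu^2\le\tfrac32\,b(D_r)/\kappa.$$

If $\ell=0$, take $\Sigma_r=\emptyset$ and $y_r=0$.

Put $k_r:=\mathbb E|\Sigma_r\cap D_r|$. Each node lies in at most two of the $D_r$, so $\sum_rk_r\le2\sigma$. By Markov's inequality and independence, with probability at least $2^{-t}$ we have, for all $r$,

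$$\|y_r-\mathbf 1_{D_r}\|_\mu^2\le6b(D_r)/\kappa\qquad\text{and}\qquad|\Sigma_r\cap D_r|\le4k_r.$$

On this event, at most $8\sigma$ of the at most $t\sigma$ sampled labels equal $1$. Guess each label independently to be $1$ with probability $1/(2t)$. All guesses are correct with probability at least $(2t)^{-8\sigma}2^{-\sigma}$.

Let $\hat D_r:=\{i\in R:y_r(i)>1/2\}$ and $P_r:=(\hat D_r\triangle U_r)\cap H$. Then

$$\mu(P_r\triangle H_r)\le\mu(\hat D_r\triangle D_r)\le4\|y_r-\mathbf 1_{D_r}\|_\mu^2\le\epsilon_r:=72\,b(Q_r)/\kappa .$$

**Step 3: removing overlaps.** The numbers $\epsilon_r$ are unknown. However, the overlaps $a_{rq}:=\mu(P_r\cap P_q)$ for $q\ne r$ are known, and they satisfy $a_{rq}\le\epsilon_r+\epsilon_q$.

*Claim.* There are disjoint sets $P_r^*\subseteq P_r$ and numbers

$$\epsilon_r'\in\{0\}\cup\{2^ja_{rq}:q\ne r,\ j\in\mathbb Z,\ |j|\le2+\log_2t\}$$

such that $\mu(P_r\setminus P_r^*)\le\epsilon_r'\le4\epsilon_r$.

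*Proof.* Call $r$ *loose* if no $a_{rq}$ lies in $(\epsilon_r/t,\,2t\epsilon_r]$. For loose $r$, call $q\neq r$ *small for $r$* if $a_{rq}\le\epsilon_r/t$, and *large for $r$* otherwise. If $q$ is large for $r$, then $\epsilon_q\ge a_{rq}-\epsilon_r>t\epsilon_r$. Define

$$P_r^*:=P_r\setminus\bigcup_{q\text{ small for }r}P_q\quad(r\text{ loose}),\qquad P_q^*:=(P_q\cap H_q)\setminus\bigcup_{r\text{ loose}}P_r^*\quad(q\text{ not loose}).$$

Two loose indices cannot each be large for the other, so all these sets are disjoint.

A loose $r$ loses volume at most $t\,a$, where $a\le\epsilon_r/t$ is its largest small overlap, or $0$ if there is none. Take $\epsilon_r'=2^{\lceil\log_2t\rceil}a$.

An index $q$ that is not loose loses at most $\epsilon_q$ outside $H_q$. It also loses at most $\mu(P_r\cap H_q)\le\epsilon_r<\epsilon_q/t$ to each loose $r$ for which it is large. Its total loss is at most $2\epsilon_q$. Some overlap $a$ of $q$ lies in $(\epsilon_q/t,2t\epsilon_q]$, so we can choose $\epsilon_q'=2^ja\in[2\epsilon_q,4\epsilon_q)$ with $1/t\le2^j<4t$. This proves the claim.

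Guess the numbers $\epsilon'_r$, which succeeds with probability $(2t)^{-O(t)}$. By linear programming, find $x_{ir}\ge0$ for $i\in P_r$ such that

$$\sum_{r}x_{ir}\le1\ \text{ for all }i,\qquad\sum_{i\in P_r}\mu_i(1-x_{ir})\le\epsilon_r'\ \text{ for all }r.$$

The claim shows that this is feasible after correct guesses. If it is infeasible, return empty sets.

The sets $T_r:=\{i\in P_r:x_{ir}>1/2\}$ are disjoint, and $\mu(P_r\setminus T_r)\le2\epsilon_r'\le8\epsilon_r$. Hence $\mu(T_r\triangle H_r)\le9\epsilon_r=648\,b(Q_r)/\kappa$. The three steps succeed together with probability $(2t)^{-O(t+u)}$. ∎

## Appendix E. Proofs of Theorem 4.8 and Corollary 4.9

**Theorem 4.8.** The sets $S_r$ form a target for $\beta=\kappa/40$. If $s=0$, Lemma 4.6 shows that all clusters are regular and own all the cores, so Step 2 succeeds. Let $s\ge1$.

The number of choices in Step 2 is at most

$$\sum_{j\le2s}\binom mj\le K^{2s}(1+1/K)^m\le e^{s+1}K^{2s}.$$

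By Lemma 4.6(ii), one choice makes the non-special cores exactly those owned by regular clusters. Then $t\le\min\{K,203s\}$ is the number of irregular clusters.

Step 4 finds the true sets $X_r$ with probability at least $(t+1)^{-103s}$. The resulting grouping is economical because $f(X_r)\le b(Q_r)$. Step 5 then succeeds with probability $(2t)^{-O(s)}$. Multiplying these probabilities gives $p$.

Lemma 4.6(i) covers the regular clusters. For an irregular cluster, $C_r\triangle\tilde Q_r=T_r\triangle H_r$. By Lemma 4.7 and (5),

$$\mu(C_r\triangle S_r)\le\frac{650\,b(Q_r)+4b(S_r)}\kappa\le\frac{719\,b(S_r)}\kappa\le\frac{1500\,b(S_r)}\gamma.$$

The outputs are disjoint, since the $T_r$ are disjoint subsets of $H$ and the remaining parts are isolating sets of distinct plain groups. ∎

**Corollary 4.9.** Let $k$ be the number of clusters with $\phi(S_r)>\gamma/320$. Then $k\le320K\Psi$. Each term $\mu(S_r\setminus C_r)/\mu(S_r)$ is at most $1$, so we may assume $k<K$. The other $K-k$ clusters form a target with the same $m$ and with surplus $s+k$. The algorithm guesses $\min\{k,s\}$.

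- If $k<s$, it runs Algorithm 2 with parameters $(K-k,s+k)$. On success, the terms sum to at most $k+1500K\Psi$.
- If $k\ge s$, it runs Algorithm 1 with $\beta=\kappa/40$ and outputs $I(\{a\})$ for any $\min\{K,M\}$ cores. At most $s\le k$ cores are dropped, and at most $203(s+k)\le406k$ clusters are irregular. By Lemma 4.6(i), the terms sum to at most $408k+13K\Psi$.

Assigning uncovered nodes arbitrarily does not increase any term. The success probability is $(2K)^{-O(s)}$. For $s=1$ the first case has $k=0$, so the probability is $\Omega(K^{-2})$.

Finally, let $s=1$ and let $\tau$ be constant. Write $\mathrm{vol}$ and $\phi^0$ for the uncorrected volume and conductance. Then $\mu(S)\le\mathrm{vol}(S)(d_{\min}+\tau)/d_{\min}$, and so

$$1-\phi(S)=(1-\phi^0(S))\frac{\mathrm{vol}(S)}{\mu(S)}\ge(1-\phi^0(S))\frac{d_{\min}}{d_{\max}+\tau}.$$

Thus $\Psi\le\Psi_{\rm ISC}$. The number of mis-clustered nodes is at most $\sum_r\mu(S_r\setminus C_r)/(d_{\min}+\tau)=O(\tilde\mu K\Psi)$. ∎

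## Appendix F. Proof of Lemma 5.1

Start with singleton groups and perform $h$ rounds. In each round, contract every group and apply Fact 3.4, counting $o$ as an additional terminal. Let $g(Y,Y')$ be the flow between $Y$ and $Y'$, so that $\sum_{Y'}g(Y,Y')=f(Y)$.

Each group becomes active independently with probability $1/(2h)$. An active group $Y$ with $f(Y)>0$ names a partner $Y'$, possibly $o$, with probability $g(Y,Y')/f(Y)$. Two groups that name each other are merged.

Suppose that each $X_r$ is currently a union of groups. Call these groups *inner*. There are at most $h$ of them. Call $X_r$ *violated* if

$$\Lambda:=\sum_{\text{groups }Y\subseteq X_r}f(Y)>(1+\varepsilon)f(X_r).$$

*Case 1: some $X_r$ is violated.* Every path from a group in $X_r$ to a terminal outside $X_r$ leaves $I(X_r)$. These paths carry total flow at most $f(X_r)$. So the ordered pairs of groups within $X_r$ carry at least $\Lambda-f(X_r)\ge\varepsilon\Lambda/2$.

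Some such pair has $g(Y,Y')\ge\varepsilon\Lambda/(2h^2)$, while $f(Y),f(Y')\le\Lambda$. Call the round *good* if $Y$ and $Y'$ name each other and all other inner groups are inactive. This has probability at least $\frac12\big(\varepsilon/(4h^3)\big)^2$.

*Case 2: no $X_r$ is violated.* Call the round good if all inner groups are inactive. This has probability at least $1/2$.

A good round keeps each $X_r$ a union of groups. In Case 1 it reduces the number of inner groups, which can happen at most $h-1$ times. In Case 2 it leaves the inner groups unchanged. So no $X_r$ is violated after $h$ good rounds. All $h$ rounds are good with probability $(\varepsilon/2h)^{O(h)}$. ∎

## Appendix G. Proof of Theorem 5.2

Put $\eta:=\beta/\kappa=\delta/4000$. The sets $S_r$ form a target. Define

$$\psi_r:=\Big(1+\frac\delta4\Big)\frac{1+648\eta}{1-217\eta}\,\phi(Q_r).$$

By (8), $\psi_r\le e^{\delta/2}\phi(S_r)\le(1+\delta)\phi(S_r)\le\beta/2$. It suffices to find disjoint nonempty output sets with $\phi(C_r)\le\psi_r$.

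**Regular clusters.** If $r$ is regular and $X_r=\{a\}$, take $C_r:=I(\{a\})$. Lemma 4.6(i) gives $\phi(C_r)\le\phi(Q_r)/(1-\eta)\le\psi_r$. This settles $s=0$, so let $s\ge1$.

**Steps 2 and 3.** The irregular clusters own at most $103s$ cores. By Lemma 5.1 and $f(X_r)\le b(Q_r)$, the first grouping is economical with probability $(2s)^{-O(s)}$.

With probability at least $2^{-u}$, the groups that are split are exactly the non-plain groups outside $\bigcup_{r\le t}X_r$. The grouping then remains economical. Moreover, the core of every regular cluster now lies in a plain group, so its set $C_r$ is output.

Step 3 chooses the correct $t$ and succeeds with probability $(2s)^{-O(s)}$. Condition on all these events.

**The graph $\Gamma$.** For $r\le t$, let $\hat X_r$ consist of $z_r$ and the terminals $I(Y)$ for the plain groups $Y\subseteq X_r$. These collections are disjoint, and $\sum_r|\hat X_r|\le306s$.

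The set $\tilde Q_r\cup\{z_r\}$ is admissible for $\hat X_r$ in $\Gamma$. Since the $T_q$ are disjoint subsets of $H$,

$$\begin{aligned}
f_\Gamma(\hat X_r)&\le b(\tilde Q_r)+\beta\mu(T_r\setminus H_r)+\beta\sum_{q\ne r}\mu(T_q\cap H_r)\\
&\le b(Q_r)+\beta\mu(T_r\triangle H_r)\le(1+648\eta)\,b(Q_r).
\end{aligned}$$

Give the terminals the weights $\omega(I(Y)):=\mu(I(Y))$ and $\omega(z_r):=\mu(T_r)$, and extend $\omega$ additively. By Lemma 4.7 and $\phi(Q_r)\le\beta/3$,

$$\omega(\hat X_r)\ge\mu(Q_r)-650\,b(Q_r)/\kappa\ge(1-217\eta)\,\mu(Q_r)>0.$$

**Irregular clusters.** With probability $(\delta/2s)^{O(s)}$, Step 5 divides every $\hat X_r$ into groups whose $f_\Gamma$-values sum to at most $(1+\delta/4)f_\Gamma(\hat X_r)\le\psi_r\omega(\hat X_r)$. So some group $\hat Y\subseteq\hat X_r$ has $\omega(\hat Y)>0$ and $f_\Gamma(\hat Y)\le\psi_r\omega(\hat Y)$. Let $C_r$ be the set output for $\hat Y$.

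Put $x:=\mu(T_r\setminus C_r)$ if $z_r\in\hat Y$, and $x:=0$ otherwise. Then

$$\mu(C_r)\ge\omega(\hat Y)-x,\qquad b(C_r)+\beta x\le f_\Gamma(\hat Y)\le\psi_r\omega(\hat Y).$$

Since $\psi_r\le\beta/2$, we get $x\le\omega(\hat Y)/2$, so $C_r$ is nonempty. Furthermore,

$$b(C_r)\le\psi_r\omega(\hat Y)-\beta x\le\psi_r\big(\omega(\hat Y)-x\big)\le\psi_r\mu(C_r).$$

**Disjointness.** The sets chosen for the irregular clusters come from isolating sets of distinct groups in $\Gamma$, so they are pairwise disjoint. The sets chosen for the regular clusters are pairwise disjoint as well. Each of the latter lies inside a terminal of $\Gamma$ that belongs to no $\hat X_r$, so it avoids the former. ∎
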